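# A tight randomized lower bound for full-step interior-point methods in a resolvent oracle model

Claude

*Autonomous unpublished manuscript*

***Abstract*— The full-step interior-point algorithm built on the function $(1-t)^2$ reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations. We ask whether any other choice of directions can do better, and answer this for nonlinear problems. In our model, one oracle call replaces the complementarity condition by a linear equation with a positive definite scaling matrix and solves the resulting system exactly. From a given central point, the algorithm needs at most $\lceil 3\sqrt n\ln(1/\varepsilon)\rceil$ calls for every maximal monotone operator. We prove that, for large $n$ and $\varepsilon\le10^{-3}$, every randomized algorithm that sees the operator only through this oracle needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ calls. For diagonal scalings, the same bound holds for minimizing a convex function over the orthant. Hence the algorithm is optimal in this model, up to a constant factor, for $\exp(-\sqrt n)\le\varepsilon\le10^{-3}$. The hard instances are nonlinear, so no lower bound for linear optimization itself is claimed.**

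***Index Terms*— interior-point algorithm, modified-Newton direction, monotone complementarity, oracle complexity, randomized lower bound.**

## I. INTRODUCTION

Polynomial interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [1], and the iteration bound $O(\sqrt n\log(1/\varepsilon))$ to Renegar [2]. Many modifications of the Newton direction have been proposed since, notably through kernel functions [3], [4] and through algebraic transformations of the centering equation [5].

Zhang and Xu [6] obtained Darvay's direction [5] from the barrier-free function

$$\Psi(v)=\sum_{i=1}^n(1-v_i)^2 .$$

Their full-step algorithm again attains this bound, which they call the best known. We study whether it is the best possible.

The classical lower bounds for IPMs restrict the trajectory of the algorithm. Todd and Ye [7] proved an $\Omega(n^{1/3})$ bound for a family of long-step methods. The bounds in [8]–[10] concern methods that stay near a central path. Such results leave room for new weights, infeasible iterates and randomization. Better bounds do exist for problems of low rank [11] and for symmetric M-matrices [12]. Oracle complexity [13] places no restriction on trajectories, but the oracles studied there, such as proximal and ball oracles [14], [15], do not let the algorithm rescale the variables.

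We use an oracle that does. Each of the directions above keeps the feasibility equations and replaces the complementarity condition by a linear equation $Hx+s=r$. We let the algorithm choose any positive definite $H$ and any $r$, and charge one call for the exact solution. The feasibility equations may be any maximal monotone relation, and a central starting point is given. For large $n$ and $\varepsilon\le10^{-3}$, the results are as follows.

1. The algorithm of [6] needs $O(\sqrt n\log(1/\varepsilon))$ calls, all with diagonal $H$. No smoothness is assumed.
2. Every randomized algorithm needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ calls. This holds even if $H$ may be dense and nonsymmetric, and the operator is Lipschitz and strongly monotone.
3. With diagonal $H$, the same lower bound holds for minimizing a convex function over the orthant.

The first statement is a short adaptation of [5], [6]. The other two are the contribution of this paper. To our knowledge, they are the first lower bounds against randomized algorithms that match the interior-point bound in both $n$ and $\varepsilon$, which they do for $\varepsilon\ge\exp(-\sqrt n)$.

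Our instances hide a chain that must be discovered in order, an idea taken from [14], [16]. The usual device of a random rotation is unavailable, because the orthant is fixed and known. The chain therefore lies on coordinates, which the algorithm can probe. We protect it by a threshold proportional to the norm of a residual, which is reminiscent of the wall function of [17] and of the square-root lasso [18].

Section II defines the model, and Section III proves the upper bound. Section IV develops the probabilistic tools. Sections V and VI construct the hard instances, and Section VII derives the lower bound. Section VIII concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the all-one vector and $e_j$ is the $j$th unit vector. Products, quotients, roots and absolute values of vectors are taken componentwise, and $t_+=\max\{t,0\}$.

## II. THE MODIFIED-NEWTON DIRECTION FOR MONOTONE PROBLEMS

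A set $F\subset R^n\times R^n$ is monotone if $(x-x')^T(s-s')\ge0$ for all $(x,s),(x',s')\in F$. For a maximal monotone $F$, we consider the problem

$$(CP)\qquad (x,s)\in F,\quad x\ge0,\quad s\ge0,\quad xs=0 .$$

### A. The central path

A $\mu$-center is a positive pair in $F$ with $xs=\mu e$. We assume that one center is given. After scaling, this means $(e,e)\in F$, so the initial duality gap is $n$. An *$\varepsilon$-solution* is a nonnegative pair in $F$ with $x^Ts\le\varepsilon n$.

LO is the case $F=(e+\ker A)\times(e+\operatorname{range}A^T)$. Another case is convex optimization,

$$(CO)\qquad \min\{\Phi(x):x\ge0\},$$

where $\Phi:R^n\to R$ is convex and $F$ is the graph of $\partial\Phi$. An *$\varepsilon$-minimizer* is an $x\ge0$ whose value is within $\varepsilon n$ of the optimal value. Every $\varepsilon$-solution provides one, since $\Phi(x)-\Phi(x')\le s^T(x-x')\le x^Ts$ for all $x'\ge0$.

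### B. The oracle

A *query* is a pair $(H,r)$ with $H+H^T$ positive definite. Its *answer* is the solution of

$$(x,s)\in F,\qquad Hx+s=r. \tag{1}$$

The answer exists and is unique, because $F+H$ is maximal and strongly monotone [19]. Thus the oracle evaluates a resolvent of $F$. For LO and diagonal $H$, system (1) is an ordinary Newton system. For nonlinear $F$, it is a nonlinear system without sign constraints.

An algorithm knows $n$ and $\varepsilon$. It chooses its queries and its output as arbitrary functions of the earlier answers and of random coins. Only queries are counted.

### C. Scaling and the modified-Newton direction

For a positive pair $(x,s)\in F$ and a next iterate $(x^+,s^+)\in F$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad d_x=\frac{v(x^+-x)}{x},\qquad d_s=\frac{v(s^+-s)}{s}.$$

Prescribing $d_x+d_s$, by a kernel function or in any other way, is a query with $H=\operatorname{diag}(s/x)$. The full modified-Newton step is given by

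$$d_x+d_s=-\nabla\Psi(v)=2(e-v), \tag{2}$$

which corresponds to $r=2\sqrt{\mu s/x}$.

## III. FULL MODIFIED-NEWTON STEP IPM

> **Input:** accuracy $\varepsilon\in(0,1)$; update parameter $\theta=1/(3\sqrt n)$.
> **begin** $x:=e$; $s:=e$; $\mu:=1$.
> **while** $\mu>\varepsilon$
>   $\mu:=(1-\theta)\mu$;
>   replace $(x,s)$ by the answer to $\big(\operatorname{diag}(s/x),\,2\sqrt{\mu s/x}\big)$.
> **endwhile**
> **end**

Figure 1.

### A. Feasibility and duality gap

*Lemma 1:* Let $d=(d_x-d_s)/2$. Then $\|d\|^2\le\Psi(v)$ and $x^+s^+=\mu(e-d^2)$. If $\Psi(v)<1$, then $x^+,s^+>0$.

*Proof:* Monotonicity gives $d_x^Td_s\ge0$. By (2), $\|d\|^2=\Psi(v)-d_x^Td_s\le\Psi(v)$. Also by (2), $x^+=(x/v)(e+d)$ and $s^+=(s/v)(e-d)$. The claims follow. ■

### B. Iteration complexity

*Lemma 2:* If $\|d\|^2\le1/4$ and $\tilde v=\sqrt{(e-d^2)/(1-\theta)}$, then $\Psi(\tilde v)\le1/4$.

*Proof:* One has

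$$|1-\tilde v_i|=\frac{|d_i^2-\theta|}{1-\theta+\sqrt{(1-\theta)(1-d_i^2)}} .$$

Each denominator exceeds $4/3$, and $\|d^2-\theta e\|\le\frac14+\frac13$. Hence $\|e-\tilde v\|\le7/16$. ■

*Theorem 3:* For every maximal monotone $F$ containing $(e,e)$, the algorithm of Figure 1 finds an $\varepsilon$-solution with at most $\lceil3\sqrt n\ln(1/\varepsilon)\rceil$ diagonal queries.

*Proof:* Lemma 2 with $d=0$ gives $\Psi(v)\le1/4$ at the first query. By Lemmas 1 and 2, this bound holds at every query. Hence every answer is positive and satisfies $x^Ts\le n\mu$. After $k$ queries, $\mu\le\exp(-k\theta)$. ■

## IV. SOME USEFUL TOOLS

### A. The hidden chain

We make no attempt to optimize constants. Put

$$K=10^5,\qquad \beta=\frac K{\sqrt n},\qquad \eta=5\beta,\qquad \gamma=1-4\eta,$$

and take $n$ so large that $\eta\le1/100$. Let $T$ be a power of two with $2\le T\le10^{-6}n$, and let

$$c_i^*=\gamma^i\sqrt n/5,\qquad 0\le i\le T.$$

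A *chain* is a list of $2T$ distinct indices $j_1,j_1',\dots,j_T,j_T'$ in $\{1,\dots,n\}$. We choose it uniformly at random. Its $i$th *link* $(j_i,j_i')$ defines

$$p_i=\frac{e_{j_i}+e_{j_i'}}{\sqrt2},\qquad q_i=\frac{e_{j_i}-e_{j_i'}}{\sqrt2},\qquad \omega_i(z)=|z_{j_i}|+|z_{j_i'}| .$$

The $2T$ vectors $p_i,q_i$ are orthonormal. We set $p_0=q_{T+1}=0$.

Our operators pass a signal received along $p_i$ on to $q_{i+1}$. Complementarity, which reads $x+s=|x-s|$, turns $q_{i+1}$ into $p_{i+1}$, so the signal continues. A linear equation chosen without knowing the link stops the signal with probability about one half.

The signal strengths range over one of the sets

$$\mathcal C=\{c\in R^{T+1}:c_0\ge c_1\ge\dots\ge c_T\ge0\},\qquad \mathcal K=\{c\in\mathcal C:c\le c^*\}.$$

For $\mathcal D\in\{\mathcal C,\mathcal K\}$ and $1\le m\le T$, let $\mathcal D_m=\{c\in\mathcal D:c_m=\dots=c_T=0\}$. A point $c$ of a set is an *equilibrium* of a vector $f$ on that set if $f^T(c'-c)\le0$ for all $c'$ in the set.

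*Lemma 4:* Let $c$ be an equilibrium of $f$ on $\mathcal D_m$. If $\sum_{i=m}^kf_i\le0$ for $m\le k\le T$, then $c$ is an equilibrium of $f$ on $\mathcal D$.

*Proof:* Let $c'\in\mathcal D$. Setting its entries $m,\dots,T$ to zero gives a point of $\mathcal D_m$. With $c'_{T+1}=0$, it follows that

$$f^T(c'-c)\le\sum_{i=m}^Tf_ic_i'=\sum_{k=m}^T(c_k'-c_{k+1}')\sum_{i=m}^kf_i\le0 .\quad ■$$

### B. Concealing families

A vector $z\in R^n$ is *quiet after $m$* if

$$\sum_{i=m+1}^k\omega_i(z)\le\beta(k-m)\|z\|\qquad\text{for } m<k\le T .$$

Consider a family of operators, one for each chain, and a class of queries. Suppose that, for each $1\le m\le T$, a query and the first $m$ links alone determine a *tentative answer*, a vector $z\in R^n$, and a verdict, *blocked* or *open*. The family is *concealing* if this can be arranged with the following two properties.

- **(C1)** If the verdict is blocked and $z$ is quiet after $m$, then the tentative answer is the true answer.
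- **(C2)** For a fixed query, and conditionally on all links except the $m$th, the verdict is open with probability at most $0.51$.

An answer is *shallow* if the hypothesis of (C1) holds for some $m$.

We check quietness on intervals $I$ of links, by the test

$$\sum_{i\in I}\omega_i(z)\le\tfrac12\beta|I|\,\|z\| . \tag{3}$$

The next lemma is a form of the Hsu–Robbins estimate [20].

*Lemma 5:* There are numbers $\pi(z,L)\ge0$ satisfying

$$\sum_{L=1,2,4,\dots}L\,\pi(z,L)\le\frac{6000}{K^2} \tag{4}$$

such that, for fixed $z$ and conditionally on the links outside $I$, test (3) fails with probability at most $\pi(z,|I|)$.

*Proof:* For $z=0$ take $\pi=0$. Otherwise let $\xi=|z|/(\beta\|z\|)$, so that $\|\xi\|^2=n/K^2$, and let $L=|I|$. The $2L$ indices of the links in $I$ are sampled without replacement from at least $n/2$ unused indices. The test fails exactly when the sum of $\min\{\xi_j,L\}$ over the sample exceeds $L/2$.

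A single term $Z$ has $\mathrm EZ^2\le2/K^2$, so the sum has mean at most $L/4$. Sampling with replacement can only increase the expectation of a convex function of the sum [21, Theorem 4]. Since $\mathrm E(Z-\mathrm EZ)^4\le2\mathrm EZ^4$, the fourth central moment of the sum is at most $4L\,\mathrm EZ^4+12L^2(\mathrm EZ^2)^2$. By Markov's inequality we may take

$$\pi(z,L)=\frac{2048}{nL^3}\sum_{j=1}^n\min\{\xi_j,L\}^4+\frac{12288}{K^4L^2}.$$

Splitting the sum at $L=\xi_j$ gives $\sum_L\min\{\xi_j,L\}^4/L^2\le\frac83\xi_j^2$, and (4) follows. ■

Failed tests are not rare enough to be excluded by a union bound. Moreover, each passed test tells the algorithm something about later links. The following lemma deals with both difficulties.

*Lemma 6:* Run a deterministic algorithm on a concealing family with a random chain. With probability at least $1/3$, its first $\lfloor T/10\rfloor$ answers are all shallow.

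*Proof:* Extend the algorithm so that it produces a query of the given class after every finite sequence of answers, true or false.

*The intervals.* Consider the dyadic subintervals of $\{1,\dots,T\}$. For $1\le m\le T$, let $\mathcal I_m$ consist of those that are maximal subject to $\min I-m\ge|I|$. They partition $\{m+1,\dots,T\}$. The parent of each violates the condition, so

$$|I|\le\min I-m<3|I|\qquad(I\in\mathcal I_m). \tag{5}$$

Hence $\mathcal I_m$ has at most two intervals of each length. For $i>m$, let $I_m(i)$ be the interval of $\mathcal I_m$ that contains $i$. Then $I_m(i)\subset I_{m'}(i)$ for $m'<m$.

By (5), $k\in I\in\mathcal I_m$ implies $\max I-m\le2(k-m)$. So a vector that passes (3) on every $I\in\mathcal I_m$ is quiet after $m$.

*The simulation.* We perform trials $m=1,\dots,T$. Trial $m$ takes the pending query and uses the first $m$ links to form the tentative answer, the vector $z^m$ and the verdict. It then applies (3) to $z^m$ on every $I\in\mathcal I_m$.

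The trial succeeds if the verdict is blocked and all tests pass. In that case the algorithm receives the tentative answer and issues its next query. Otherwise the query remains pending. By (C1), all delivered answers are true and shallow. It suffices to show that at least $T/10$ trials succeed with probability at least $1/3$.

*Removing the dependence.* Let $B$ be the union of the intervals on which some test fails. For fixed $i$, let $V_i$ be the modified simulation in which every test on an interval containing $i$ is declared passed without being evaluated. It agrees with the original simulation until such a test fails.

In $V_i$, for $m<i$, the vectors $z^1,\dots,z^m$ are determined by the links outside $I_m(i)$. Indeed, they depend only on the first $m$ links and on the tests evaluated at trials $m'<m$. Those tests concern intervals disjoint from $I_{m'}(i)\supset I_m(i)$. For the same reason, the query pending at trial $i$ of $V_i$ is determined by the links other than the $i$th.

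*The size of $B$.* In either simulation put $\pi_m=\pi(z^m,|I_m(i)|)$. Let $\Lambda_i=\sum_{m<i}\pi_m$, computed in the original simulation.

Suppose that $i\in B$ and $\Lambda_i\le0.01$. Let $m$ be the first trial at which a test containing $i$ fails. Then, also in $V_i$, one has $\pi_1+\dots+\pi_m\le0.01$, and $z^m$ violates (3) on $I_m(i)$. For each $m$, condition on the links outside $I_m(i)$ and apply Lemma 5. This gives

$$\Pr(i\in B,\ \Lambda_i\le0.01)\le\mathrm E_{V_i}\sum_{m<i}\pi_m\mathbf 1\{\pi_1+\dots+\pi_m\le0.01\}\le0.01 .$$

On the other hand, (4) yields

$$\sum_i\Lambda_i=\sum_m\sum_{I\in\mathcal I_m}|I|\,\pi(z^m,|I|)\le\frac{12000\,T}{K^2}.$$

So fewer than $0.001T$ indices have $\Lambda_i>0.01$. Therefore $\mathrm E|B|\le0.011T$.

*Counting the trials.* The maximal failed intervals partition $B$. By (5), a trial with a failed test lies in $(\min I-3|I|,\max I]$ for one of these intervals $I$. So there are at most $4|B|$ such trials.

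If $i\notin B$, the original simulation equals $V_i$. By (C2), the probability that $i\notin B$ and trial $i$ is open is therefore at most $0.51$. The expected number of unsuccessful trials is thus at most

$$0.51T+5\,\mathrm E|B|\le0.6T .$$

By Markov's inequality, this number exceeds $0.9T$ with probability at most $2/3$. ■

## V. A HARD MONOTONE OPERATOR

### A. The construction

Following Minty [19], we use the variables $y=x+s$ and $u=x-s$, and specify $u$ as a contraction of $y$. Define

$$\kappa_0=1,\qquad \kappa_i=\eta\ \ (0<i<T),\qquad \kappa_T=\tfrac14,$$

$$\tau_0=0,\qquad \tau_i=\frac\eta2+\frac{1-\gamma^2}{4\gamma}\ \ (0<i<T),\qquad \tau_T=\frac18+\frac1{4\gamma}.$$

Since $1-\gamma^2\ge7\eta$ and $1/(2\gamma)\le0.53$, one has

$$1-2\tau_i\ge\gamma^2+\eta\ \ (i<T),\qquad 1-2\tau_T\ge\tfrac15 . \tag{6}$$

For $y\in R^n$ and $c\in R^{T+1}$, let $g=y-\sum_{i=1}^Tc_ip_i$. Put $\zeta_0=(3+\gamma/4)c_0^*-c_0$ and $\zeta_i=p_i^Tg$ for $i\ge1$. With $c_{-1}=c_{T+1}=0$, define

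$$f_i(y,c)=\zeta_i-\kappa_i\Big(\|g\|+2\sum_{k=i}^T\kappa_kc_k\Big)-\frac{c_{i-1}-c_{i+1}}4+\tau_ic_i . \tag{7}$$

*Lemma 7:* Let $\mathcal D$ be $\mathcal C$ or some $\mathcal C_m$. For each $y$ there is exactly one $c$ that is an equilibrium of $f(y,c)$ on $\mathcal D$. The differences between two such pairs $(y,c)$ satisfy

$$\|\triangle y\|^2\ge\frac12\|\triangle g\|^2+(\gamma^2+\eta)\sum_{i<T}(\triangle c_i)^2+\frac15(\triangle c_T)^2 . \tag{8}$$

*Proof:* Take two arbitrary pairs $(y,c)$ and expand $\triangle c^T\triangle f$. The third term of (7) is skew-symmetric and contributes nothing. With $t=\kappa^T\triangle c$, one has $2\sum_{i\le k}\kappa_i\kappa_k\triangle c_i\triangle c_k\ge t^2$. So the second term contributes at most

$$|t|\,\|\triangle g\|-t^2\le\tfrac14\|\triangle g\|^2 .$$

By orthonormality of the $p_i$,

$$2\triangle c^T\triangle\zeta=\|\triangle y\|^2-\|\triangle g\|^2-\|\triangle c\|^2-(\triangle c_0)^2 .$$

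Altogether,

$$2\triangle c^T\triangle f\le\|\triangle y\|^2-\frac12\|\triangle g\|^2-\sum_{i=0}^T(1-2\tau_i)(\triangle c_i)^2 .$$

Taking $\triangle y=0$ shows that the continuous map $-f(y,\cdot)$ is strongly monotone. Its variational inequality on a closed convex set therefore has exactly one solution [22, Theorem 2.3.3]. For two equilibria one has $\triangle c^T\triangle f\ge0$, and (6) gives (8). ■

With $c$ the equilibrium on $\mathcal C$, we define

$$R(y)=\gamma\sum_{i=1}^Tc_{i-1}q_i,\qquad F=\Big\{\Big(\frac{y+R(y)}2,\frac{y-R(y)}2\Big):y\in R^n\Big\}.$$

### B. Duality gap

*Lemma 8:* $F$ is the graph of a Lipschitz, strongly monotone map on $R^n$, and $(e,e)\in F$. A nonnegative pair in $F$ whose equilibrium has $c_T=0$ satisfies $x^Ts\ge(c_T^*)^2/20$.

*Proof:* By (8), $R$ is a strict contraction, so $y\mapsto y+R(y)$ is a bi-Lipschitz bijection. Together with

$$4\triangle x^T\triangle s=\|\triangle y\|^2-\|\triangle R\|^2,$$

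this proves the first claim. Every entry of $f(2e,0)$ is negative, so $R(2e)=0$ and $(e,e)\in F$.

Backward induction gives $\sum_{k\ge i}\kappa_kc_k^*=c_i^*/4$ for $i\ge1$. Substitution in (7) then shows that $f(y^*,c^*)=0$ for $y^*=\sum_{i\ge1}c_i^*p_i$. Hence $R(y^*)=\sum_{i\ge1}c_i^*q_i$. The corresponding pair $(x^*,s^*)\in F$ is nonnegative and complementary. For the pair in the statement, (8) yields

$$4x^Ts\ge4(x-x^*)^T(s-s^*)\ge\tfrac15(c_T^*)^2 .\quad ■$$

### C. The effect of a query

*Lemma 9:* These operators form a concealing family for the class of all queries. Every shallow answer has $c_T=0$.

*Proof:* The linear equation in (1) reads $y=Su+\hat r$, where

$$S=(I+H)^{-1}(I-H),\qquad \hat r=2(I+H)^{-1}r .$$

Positive definiteness of $H+H^T$ gives $\|S\|\le1$.

Define $R_m$ like $R$, but with the equilibrium taken on $\mathcal C_m$. That equilibrium depends only on the first $m-1$ links. The $m$th link enters $R_m$ only through its last term $\gamma c_{m-1}q_m$. By (8), the equation $y=SR_m(y)+\hat r$ has a unique solution, which defines the tentative answer. Let $c$ and $g$ belong to this solution, and take $z=g$. The verdict is blocked if

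$$p_m^Tg\le\eta\|g\|+c_{m-1}/4 . \tag{9}$$

By (7), a blocked verdict gives $f_m\le0$. For $i>m$, one has $f_i\le\omega_i(g)-\eta\|g\|$. If $g$ is also quiet after $m$, Lemma 4 shows that $c$ is the equilibrium on $\mathcal C$. Then $R(y)=R_m(y)$ and $c_T=0$. This proves (C1) and the last claim.

For (C2), let $R_m^\circ$ be $R_m$ without its last term. Let $y^\circ$ solve $y^\circ=SR_m^\circ(y^\circ)+\hat r$, and let $g^\circ$ be its residual. Neither depends on the $m$th link. Put $\alpha=\gamma c_{m-1}\ge0$. The differences between the two solutions satisfy

$$\|\triangle y\|^2\le\|\triangle u\|^2=\gamma^2\sum_{i<m-1}(\triangle c_i)^2+\alpha^2 .$$

Comparing with (8), we get $\|g-g^\circ\|\le\sqrt2\,\alpha$. Moreover,

$$g-g^\circ=\alpha Sq_m+w,\qquad w\in W:=\operatorname{span}\{p_i,Sq_i:1\le i<m\},$$

and hence $\|w\|\le(1+\sqrt2)\alpha$.

Let $P$ be the orthogonal projection onto $W$. Suppose that $p_m^TSq_m\le0$, and that both indices $j$ of the $m$th link satisfy

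$$|g_j^\circ|\le\beta\|g^\circ\|/3,\qquad \|Pe_j\|\le1/20 . \tag{10}$$

Then

$$p_m^Tg\le\eta\|g^\circ\|+\frac{\sqrt2(1+\sqrt2)}{20}\alpha\le\eta\|g\|+(\sqrt2\,\eta+0.18)\alpha,$$

which implies (9).

Exchanging $j_m$ and $j_m'$ changes the sign of $p_m^TSq_m$, so this number is positive with probability at most $1/2$. At most $9/\beta^2+400\dim W\le0.002n$ indices violate (10). Each index of the link is uniform on at least $n/2$ values. So the verdict is open with probability at most $0.5+0.008$. ■

*Remark 1:* The proof also covers nonlinear queries $y=\Theta(u)$ with $\Theta$ nonexpansive. It suffices that $\Theta(u)-Su$ stay in a subspace of dimension at most $10^{-6}n$, for some $S$ with $\|S\|\le1$. One adds that subspace to $W$. Thus the oracle may even enforce a small constant fraction of the complementarity conditions exactly.

## VI. A HARD CONVEX FUNCTION

The operator above need not be a subdifferential. To obtain one, we use two signals and couple them in a saddle function.

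### A. The construction

For $a,b\in R^{T+1}$, let

$$Xa=\sum_{i=1}^T(a_ip_i+\gamma a_{i-1}q_i),\qquad Yb=\sum_{i=1}^T(b_ip_i-\gamma b_{i-1}q_i).$$

Then $(Xa)^TYb=2\sum_i\sigma_ia_ib_i$, where

$$\sigma_0=-\gamma^2/2,\qquad \sigma_i=(1-\gamma^2)/2\ \ (0<i<T),\qquad \sigma_T=1/2 .$$

The vectors $x^*=Xc^*$ and $s^*=Yc^*$ are nonnegative and have disjoint supports. In particular, $\sum_i\sigma_i(c_i^*)^2=0$.

For $t\ge0$, let $\chi(t)=\int_0^t\min\{1,(t'-1)_+\}\,dt'$. Define the nondecreasing functions

$$\vartheta_0(t)=\frac{t^2}{40c_0^*},\qquad \vartheta_i(t)=\eta c_i^*\chi(t/c_i^*)\quad(1\le i\le T).$$

Since $\chi(t)\ge t-3/2$, and $\sigma_i\ge2\eta$ for $i\ge1$, one has

$$\vartheta_i(t)+\sigma_ic_i^*\ge\eta t\qquad(i\ge1). \tag{11}$$

For $i\ge1$, the function $c_i^*\vartheta_i''$ equals $\eta$ on $(c_i^*,2c_i^*)$ and vanishes elsewhere. Any $t$ lies in at most $1+\ln2/(4\eta)$ of these intervals. Hence, for $a\in\mathcal K$,

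$$0\le a^T\vartheta''(t)<\tfrac14\ \text{ a.e.},\qquad 0\le a^T\vartheta'(t)\le\tfrac t4,\qquad 0\le a^T\vartheta(t)\le\tfrac{t^2}8 . \tag{12}$$

For $a,b\in\mathcal K$, write $g=x-Xa$ and $\rho=\|g\|$, and define

$$\phi(\rho,a,b)=\max_{t\ge0}\Big\{\frac{t\rho}2-\frac{t^2}4+a^T\vartheta(t)\Big\}+\frac{\rho^2}4-b^T\vartheta(\rho),$$

$$\mathcal L(x,a,b)=\phi(\rho,a,b)+g^TYb+\sum_{i=0}^T\sigma_i(a_ib_i+c_i^*a_i-c_i^*b_i),$$

$$\Phi(x)=\min_{a\in\mathcal K}\max_{b\in\mathcal K}\mathcal L(x,a,b).$$

By (12), $\rho^2/4-b^T\vartheta(\rho)$ is convex and nondecreasing in $\rho$. So $\mathcal L$ is convex in $(x,a)$ and affine in $b$, and $\Phi$ is a finite convex function.

Also by (12), the maximand in $\phi$ is strongly concave, and its maximizer $t$ lies in $[\rho,2\rho]$. By Danskin's theorem,

$$\frac{\partial\phi}{\partial\rho}=\frac{t+\rho}2-b^T\vartheta'(\rho)=\lambda\rho\qquad\text{with }\ \tfrac34\le\lambda\le\tfrac32,$$

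where we take $\lambda=1$ if $\rho=0$. Thus $\mathcal L$ is continuously differentiable, with

$$\begin{aligned}
s&:=\nabla_x\mathcal L=\lambda g+Yb,\\
f^a&:=-\nabla_a\mathcal L=\lambda X^Tg-\vartheta(t)+\sigma(b-c^*),\\
f^b&:=\nabla_b\mathcal L=Y^Tg-\vartheta(\rho)+\sigma(a-c^*).
\end{aligned} \tag{13}$$

### B. Optimality gap

*Lemma 10:* Let $a$ and $b$ be equilibria on $\mathcal K$ of $f^a$ and $f^b$, respectively. Then $s\in\partial\Phi(x)$. If also $a_T=0$, then

$$\Phi(x)\ge(s^*)^Tx+\tfrac3{32}(c_T^*)^2 . \tag{14}$$

Moreover, $e\in\partial\Phi(e)$ and $\Phi(x^*)\le0$.

*Proof:* By convexity and the equilibrium condition for $a$, all $x'\in R^n$ and $a'\in\mathcal K$ satisfy

$$\mathcal L(x',a',b)\ge\mathcal L(x,a,b)+s^T(x'-x).$$

So $\Phi(x')$ is at least the right side. The condition for $b$ gives $\mathcal L(x,a,b)=\max_{b'}\mathcal L(x,a,b')\ge\Phi(x)$. Hence $s\in\partial\Phi(x)$ and $\Phi(x)=\max_{b'}\mathcal L(x,a,b')$.

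Substituting $b'=c^*$, and taking $t=\rho$ in the maximum, we obtain

$$\mathcal L(x,a,c^*)=(s^*)^Tx+\phi(\rho,a,c^*)\ge(s^*)^Tx+\tfrac38\rho^2 .$$

Setting the last entry of $b'$ to zero changes $\mathcal L$ by $-c_T^*f_T^b$. If $a_T=0$, then $f_T^b\le\rho-c_T^*/2$. Therefore

$$\Phi(x)-(s^*)^Tx\ge\tfrac38\rho^2+c_T^*(c_T^*/2-\rho)_+ .$$

The right side is smallest at $\rho=c_T^*/2$, which gives (14).

At $x=e$ and $a=b=0$, one has $t=\rho=\sqrt n$, $\lambda=1$ and $s=e$. Entry $0$ of $f^a$ and of $f^b$ is at most $\sqrt n/10-\sqrt n/8<0$. By (11), the other entries are at most $\sqrt2-\eta\sqrt n<0$. So $e\in\partial\Phi(e)$. Finally, $\mathcal L(x^*,c^*,b')=0$ for every $b'\in\mathcal K$, so $\Phi(x^*)\le0$. ■

### C. The effect of a diagonal query

*Lemma 11:* The operators $\partial\Phi$ form a concealing family for diagonal queries. Every shallow answer satisfies (14).

*Proof:* Let $H=\operatorname{diag}(h)$. The function $\mathcal L+\frac12x^THx-r^Tx$ is coercive in $x$, so it has a saddle point over $(x,a)\in R^n\times\mathcal K_m$ and $b\in\mathcal K_m$. On this domain it depends only on the query and the first $m$ links. Fix a saddle point as a function of these data, and take $(x,s)$ as the tentative answer.

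Then $Hx+s=r$, and $a,b$ are equilibria of $f^a,f^b$ on $\mathcal K_m$. By (13),

$$(h+\lambda e)g=r-h\,(Xa)-Yb . \tag{15}$$

Put $z^0=|r|/(h+e)$, and write $\omega_i=\omega_i(z^0)$ and $\omega_{T+1}=0$. Let $z^m$ be $z^0$ with the coordinates of the first $m$ links set to zero, and take $z=z^m$. The verdict is blocked if

$$h_{j_m}\ge h_{j_m'}\qquad\text{and}\qquad\omega_m\le\beta\|z^m\| .$$

The first condition fails with probability at most $1/2$. The second holds whenever both entries of $z^{m-1}$ on the $m$th link are at most $\beta\|z^{m-1}\|/3$. At most $9/\beta^2$ entries are larger, so it fails with probability at most $36/K^2$. This proves (C2).

For (C1), note that $Xa$ and $Yb$ vanish outside the first $m$ links. On the other coordinates, (15) gives $\frac23z_j^0\le|g_j|\le\frac43z_j^0$. Hence

$$\|z^m\|\le\tfrac32\rho,\qquad |p_i^Tg|\le\omega_i,\quad|q_i^Tg|\le\omega_i\quad(i>m).$$

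On the $m$th link $(j,j')$, equation (15) gives

$$g_j+g_{j'}=\frac{r_j}{h_j+\lambda}+\frac{r_{j'}}{h_{j'}+\lambda}+\frac{\gamma(\lambda a_{m-1}+b_{m-1})}{\sqrt2}\Big(\frac1{h_j+\lambda}-\frac1{h_{j'}+\lambda}\Big).$$

If the verdict is blocked, the last term is nonpositive, so $p_m^Tg\le\omega_m$. The $i$th entries of $X^Tg$ and $Y^Tg$ are $p_i^Tg\pm\gamma q_{i+1}^Tg$. By (11) and (13),

$$\max\{f_i^a,f_i^b\}\le\tfrac32(\omega_i+\omega_{i+1})-\eta\rho\qquad(i\ge m).$$

If $z^m$ is also quiet after $m$, the sum of the right sides over $m\le i\le k$ is at most

$$(k-m+1)\big(3\beta\|z^m\|-5\beta\rho\big)\le0 .$$

By Lemma 4, $a$ and $b$ are equilibria on $\mathcal K$. By Lemma 10, the tentative answer is the true answer and satisfies (14). ■

## VII. THE LOWER BOUND

*Theorem 12:* There are absolute constants $C>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le10^{-3}$. Suppose that a randomized algorithm makes at most $N$ queries (1) and meets one of these two specifications.

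(i) It uses arbitrary queries. For every Lipschitz, strongly monotone map whose graph contains $(e,e)$, it outputs an $\varepsilon$-solution with probability at least $1/2$.

(ii) It uses diagonal queries. For every convex $\Phi:R^n\to R$ with $e\in\partial\Phi(e)$, it outputs an $\varepsilon$-minimizer with probability at least $1/2$.

Then

$$N\ge C\min\Big\{n,\ \sqrt n\,\ln\frac1\varepsilon\Big\}.$$

*Proof:* Let $T$ be the largest power of two not exceeding $\min\{10^{-6}n,\ \ln(1/\varepsilon)/(100\eta)\}$. For large $n_0$, one has $T\ge40$ and $\eta\le1/100$. Since $\gamma\ge\exp(-5\eta)$ and $\varepsilon^{-9/10}>500$,

$$\frac{(c_T^*)^2}{20}=\frac{n\gamma^{2T}}{500}\ge\frac{n\varepsilon^{1/10}}{500}>\varepsilon n . \tag{16}$$

We append one query to the algorithm, chosen so that a shallow answer to it implies failure.

In case (i), use the family of Section V. After the output $(\bar x,\bar s)$, ask $(I,\bar x+\bar s)$. If the output lies in $F$, it is the answer to this query. If that answer is shallow, then Lemmas 8 and 9 and (16) show that the output is not an $\varepsilon$-solution.

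In case (ii), use the family of Section VI. After an output $\bar x\ge0$, ask $(hI,h\bar x)$ with a scalar $h>0$. The answer $x$ minimizes $\Phi(x)+\frac h2\|x-\bar x\|^2$. If it is shallow, then (14) and $(s^*)^T\bar x\ge0$ give

$$\Phi(\bar x)\ge\Phi(x)+\frac h2\|x-\bar x\|^2\ge\frac3{32}(c_T^*)^2-\frac{\|s^*\|^2}{2h}.$$

The norm $\|s^*\|$ does not depend on the chain. So $h$ can be fixed in advance to make the right side at least $(c_T^*)^2/20$. Since $x^*\ge0$ and $\Phi(x^*)\le0$, inequality (16) shows that $\bar x$ is not an $\varepsilon$-minimizer.

Now run the extended algorithm twice with independent coins. For every chain, both runs fail with probability at most $1/4$. Suppose that $2N+2\le T/10$. By Lemma 6, applied for each value of the coins, all answers are shallow with probability at least $1/3$ over the chain and the coins. In that event both runs fail, a contradiction. Hence $N>T/20-1\ge T/40$. ■

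Theorems 3 and 12 together determine the complexity.

*Corollary 1:* Let $n\ge n_0$ and $\exp(-\sqrt n)\le\varepsilon\le10^{-3}$. In each setting of Theorem 12, the randomized query complexity is

$$\Theta\Big(\sqrt n\,\log\frac1\varepsilon\Big),$$

and the deterministic algorithm of Figure 1 attains it.

## VIII. CONCLUSION

In the resolvent oracle model, and in the range of Corollary 1, the full step based on $(1-t)^2$ is optimal for monotone complementarity problems. No kernel function, scaling matrix, update strategy or use of randomness saves more than a constant factor in the worst case. With diagonal scalings, the same holds for convex optimization over the orthant.

Two questions are not settled here. The first is whether the convex lower bound holds for nondiagonal queries. The second is the randomized complexity of LO itself. Our thresholds rely on nonlinearity, so Theorem 12 does not apply to LO. It does show that a faster method for LO in this model must exploit more than the monotonicity of the feasibility equations.
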